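# Convergence of a Markov Chain Algorithm for the Split Common Fixed Point Problem: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Cui (Math. Model. Anal., 18(4):537–542, 2013) showed that the cyclic algorithm for the split common fixed point problem does not need continuous mappings. We let an irreducible Markov chain on a countable set select the mappings, keep the step sizes constant, and determine the chains for which the algorithm solves every consistent problem in Hilbert spaces. For demiclosed demicontractive mappings with common constants, almost sure weak convergence is guaranteed exactly under Doeblin's condition, and weak convergence in probability exactly under positive recurrence. For strict pseudocontractions with common constants, and also for metric projections alone, almost sure weak convergence is guaranteed exactly when the chain is positive recurrent with positive Cheeger constant. Doeblin's condition, which is strictly stronger, remains necessary for directed mappings with Lipschitz constant $1+\epsilon$. The counterexamples for recurrent chains use infinitely many mappings on $\ell^2$.

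**Keywords:** split common fixed point problem, demicontractive mapping, CQ algorithm, Markov chain, Doeblin condition, Cheeger constant.

**AMS Subject Classification:** 47J25; 60J10; 65K10.

## 1 Introduction

Let $A:H_1\to H_2$ be a bounded linear mapping between real Hilbert spaces. Given closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, the *split feasibility problem* [4] asks for $x\in C$ with $Ax\in Q$. If there is such a point, Byrne's CQ algorithm [3]
$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big),\qquad 0<\gamma\|A\|^2<2,$$
produces one as a weak limit.

Censor and Segal [5] replaced the projections by directed mappings, and Moudafi [15] admitted demicontractive ones. With a family of constraints one arrives at the *split common fixed point problem* (SCFP): find $x$ such that
$$x\in\mathrm{Fix}(U_s),\quad Ax\in\mathrm{Fix}(T_s)\qquad\text{for all } s\in E. \tag{1.1}$$
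The corresponding algorithm is
$$\begin{cases}u_n=x_n-\gamma A^*(I-T_{\xi_n})Ax_n,\\ x_{n+1}=(1-\alpha)u_n+\alpha U_{\xi_n}u_n,\end{cases} \tag{1.2}$$
where the *control* $\{\xi_n\}\subseteq E$ selects the constraints. For finite families and a cyclic control, Tang, Peng and Liu [16] proved weak convergence under continuity and demiclosedness hypotheses. Wang and Cui [17] then showed that continuity is superfluous.

A cyclic sweep is not available when $E$ is infinite, or when the constraints are met along a random walk on a network. For independent, identically distributed controls, almost sure weak convergence in Hilbert spaces is well understood; see Combettes and Pesquet [7], Hermer, Luke and Sturm [8], and Combettes and Madariaga [6]. Dependent controls have been treated where compactness is available. Wang and Bertsekas [18] sample finitely many constraints in $\mathbb R^d$ by a Markov chain, and Matias and Pentón Machado [12] iterate paracontractions under stationary ergodic noise.

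In $\mathbb R^d$, one subsequence tending to a solution forces the whole sequence (1.2) to converge. A weakly convergent subsequence in a Hilbert space does not, and the iterates must be controlled throughout every long absence from a given constraint.

In this paper $E$ is countable and $\{\xi_n\}$ is an irreducible Markov chain. We assume that (1.1) is solvable, that the mappings have common constants, and that $\alpha,\gamma$ are fixed in the usual ranges. We determine exactly which chains make (1.2) converge to a solution for *every* problem in each of the following classes.

| Mappings | Mode of convergence | Necessary and sufficient condition |
|---|---|---|
| demiclosed and demicontractive | weak, almost surely | Doeblin's condition |
| demiclosed, directed and $(1+\epsilon)$-Lipschitz | weak, almost surely | Doeblin's condition |
| strictly pseudocontractive | weak, almost surely | Cheeger's condition |
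| metric projections (CQ algorithm) | weak, almost surely | Cheeger's condition |
| demiclosed and demicontractive | weak, in probability | positive recurrence |

Thus, as in [17], assuming continuity gains nothing. Nonexpansiveness, however, strictly enlarges the class of admissible chains.

Sufficiency in the first row adapts the stochastic Fejér argument of [6, 7]. The main new ingredients are a maximal inequality for nonexpansive mappings along an excursion of the chain (Lemma 3) and the converse statements of Section 4. Those statements apply to every chain that violates the relevant condition, provided that the mappings may vary freely with the state and the spaces may be infinite dimensional.

## 2 Preliminary and Notation

We write $\rightharpoonup$ for weak convergence and $t_+=\max\{t,0\}$. Let $T$ be a self-mapping of a Hilbert space $H$ and let $\tau<1$. We call $T$ *$\tau$-demicontractive* if $\mathrm{Fix}(T)\ne\emptyset$ and
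$$\langle x-y,(I-T)x-(I-T)y\rangle\ge\frac{1-\tau}{2}\|(I-T)x-(I-T)y\|^2 \tag{2.1}$$
for all $x\in H$ and $y\in\mathrm{Fix}(T)$. For $\tau=-1$ such a mapping is *directed*. If (2.1) holds for all $x,y\in H$, then $T$ is *$\tau$-strictly pseudocontractive*. This means nonexpansive for $\tau=0$, and firmly nonexpansive for $\tau=-1$. Metric projections are firmly nonexpansive.

For brevity we call $T$ *demiclosed* if $I-T$ is demiclosed at zero, that is, if $y_k\rightharpoonup y$ and $(I-T)y_k\to0$ imply $Ty=y$. By (2.1), strict pseudocontractions are demiclosed.

**Lemma 1 [Bauschke–Borwein [2]].** *Let $C$ be nonempty, closed and convex, and let $\{\|x_n-c\|\}$ be nonincreasing for every $c\in C$. If all weak cluster points of $\{x_n\}$ lie in $C$, then $\{x_n\}$ converges weakly to a point of $C$.*

Throughout, $\{\xi_n\}$ is an irreducible Markov chain on a finite or countable set $E$, with transition probabilities $p(s,t)$. We refer to [14] for the standard facts used below. The symbols $\mathbb P_s,\mathbb E_s$ refer to the initial state $s$. We fix an arbitrary state $o$, start the control there, and omit the subscript $o$. Put
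$$R=\min\{n\ge1:\xi_n=o\},\qquad N_G=\#\{0\le n<R:\xi_n\in G\}.$$

If the chain is recurrent, its visits $0=R_0<R_1<\cdots$ to $o$ divide it into independent, identically distributed *excursions*. Moreover, $\pi(G):=\mathbb EN_G$ is an invariant measure with $0<\pi(s)<\infty$, $\pi(o)=1$ and $\pi(E)=\mathbb ER$. Positive recurrence means that $\pi(E)<\infty$. In that case the flux
$$\Phi(G)=\sum_{s\in G,\ t\notin G}\pi(s)p(s,t)$$
satisfies $\Phi(G)=\Phi(E\setminus G)$. We consider two conditions, neither of which depends on the choice of $o$.

- **(D)** *Doeblin's condition.* There are $L$ and $\delta>0$ such that $\mathbb P_s(\xi_i=o\text{ for some }0\le i\le L)\ge\delta$ for all $s\in E$.
- **(C)** *Cheeger's condition.* The chain is positive recurrent, and there is $\kappa_0>0$ such that $\Phi(G)\ge\kappa_0\min\{\pi(G),\pi(E\setminus G)\}$ for all $G\subseteq E$.

For aperiodic chains, (D) is uniform ergodicity [14]. For reversible positive recurrent chains, (C) says that the transition operator has a spectral gap at $1$ in $L^2(\pi)$ [11]. Since $\pi(o)=1$ and $\Phi(G)=\Phi(E\setminus G)$, a positive recurrent chain satisfies (C) if and only if, for some $\kappa>0$,
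$$\Phi(G)\ge\kappa\,\pi(G)\qquad\text{whenever } o\notin G. \tag{2.2}$$

For functions $a,b$ from $E$ into a Hilbert space, put
$$\langle a,b\rangle_\pi=\sum_s\pi(s)\langle a(s),b(s)\rangle,\qquad (\mathsf Pa)(s)=\sum_tp(s,t)a(t).$$
Invariance of $\pi$ gives $\|\mathsf Pa\|_\pi\le\|a\|_\pi$. The next lemma is a form of Cheeger's inequality (cf. [11]).

**Lemma 2.** *Under* (C) *there is $\lambda>0$ such that $\lambda\|a\|_\pi^2\le\langle a,a-\mathsf Pa\rangle_\pi$ for every bounded function $a$ with $a(o)=0$.*

*Proof.* Let $\mathcal D=\sum_{s,t}\pi(s)p(s,t)\|a(s)-a(t)\|^2=2\langle a,a-\mathsf Pa\rangle_\pi$. Apply (2.2) to $G=\{s:\|a(s)\|^2>u\}$ and integrate over $u>0$. By the Cauchy–Schwarz inequality,
$$\kappa\|a\|_\pi^2\le\sum_{s,t}\pi(s)p(s,t)\big(\|a(s)\|^2-\|a(t)\|^2\big)_+\le2\sqrt{\mathcal D}\,\|a\|_\pi .$$
Hence $\lambda=\kappa^2/8$ works. □

The Cauchy–Schwarz inequality bounds the squared displacement during an excursion by $R$ times the sum of the squared steps. For nonexpansive mappings, (C) allows us to replace the unbounded factor $R$, in the mean, by a constant.

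**Lemma 3.** *Assume* (C) *and put $K=1+1/\lambda$. Let $W_s:H\to H$, $s\in E$, be nonexpansive mappings with a common fixed point. Let $X_0\in H$ and $X_{n+1}=W_{\xi_n}X_n$. Then*
$$\mathbb E\max_{0\le n\le R}\|X_n-X_0\|^2\le8K^3\,\mathcal E,\qquad\text{where}\quad \mathcal E=\mathbb E\sum_{n<R}\|X_{n+1}-X_n\|^2 .$$

*Proof.* After a translation we have $X_0=0$. Put $w(s)=W_s0$. The common fixed point makes $X_n$ and $w(s)$ uniformly bounded. Since also $\mathbb ER<\infty$, the sums in Steps 1 and 2 converge absolutely.

*Step 1.* Define the mean positions before and after a visit to $s$:
$$a(s)=\frac1{\pi(s)}\mathbb E\sum_{n<R}1_{\{\xi_n=s\}}X_n,\qquad b(s)=\frac1{\pi(s)}\mathbb E\sum_{n<R}1_{\{\xi_n=s\}}X_{n+1}.$$
Then $a(o)=0$, and Jensen's inequality gives $\|b-a\|_\pi^2\le\mathcal E$. The vector $X_{n+1}$ and the event $\{n<R\}$ are determined by $\xi_0,\dots,\xi_n$. Therefore
$$\pi(t)a(t)=\sum_s\pi(s)p(s,t)b(s)\qquad(t\ne o).$$
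Taking the inner product with $a(t)$ and summing over $t$ gives $\|a\|_\pi^2=\langle b,\mathsf Pa\rangle_\pi$. By Lemma 2,
$$\lambda\|a\|_\pi^2\le\langle a,a-\mathsf Pa\rangle_\pi=\langle b-a,\mathsf Pa\rangle_\pi\le\sqrt{\mathcal E}\,\|a\|_\pi .$$
Consequently $\|b\|_\pi\le K\sqrt{\mathcal E}$.

*Step 2.* Nonexpansiveness gives
$$\|X_{n+1}-w(\xi_n)\|\le\|X_n\|, \tag{2.3}$$
that is,
$$\|w(\xi_n)\|^2\le2\langle X_{n+1},w(\xi_n)\rangle+\|X_n\|^2-\|X_{n+1}\|^2 .$$
On summing over $n<R$, the last two terms telescope to $-\|X_R\|^2\le0$. Taking expectations, we get $\|w\|_\pi^2\le2\langle b,w\rangle_\pi$. Hence
$$\|w\|_\pi^2\le4K^2\mathcal E. \tag{2.4}$$

*Step 3.* We use a standard Poisson equation estimate. Let $g:E\to[0,\infty)$ have finite support, and put
$$h(s)=\mathbb E_s\sum_{n<R}g(\xi_n),\qquad h_0=h\,1_{E\setminus\{o\}}.$$
Then $h\le\sum_tg(t)\mathbb E_tN_{\{t\}}<\infty$ and $h=g+\mathsf Ph_0$. Lemma 2 gives
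$$\lambda\|h_0\|_\pi^2\le\langle h_0,h_0-\mathsf Ph_0\rangle_\pi=\langle h_0,g\rangle_\pi,$$
so $\|h\|_\pi\le K\|g\|_\pi$. By the Markov property,
$$\mathbb E\Big(\sum_{n<R}g(\xi_n)\Big)^2\le2\,\mathbb E\sum_{n<R}g(\xi_n)\sum_{n\le m<R}g(\xi_m)=2\langle g,h\rangle_\pi\le2K\|g\|_\pi^2 .$$
Monotone convergence extends this bound to $g(s)=\|w(s)\|$. Finally, (2.3) implies $\max_{n\le R}\|X_n\|\le\sum_{n<R}\|w(\xi_n)\|$, and (2.4) completes the proof. □

## 3 Weak Convergence Theorem

ASSUMPTION 1. The data in (1.1) and (1.2) satisfy the following conditions:

- the solution set $\mathcal S$ of (1.1) is nonempty;
- every $U_s:H_1\to H_1$ and every $T_s:H_2\to H_2$ is demiclosed;
- there are $\nu,\tau<1$ such that every $U_s$ is $\nu$-demicontractive and every $T_s$ is $\tau$-demicontractive;
- $0<\alpha<1-\nu$, $\gamma>0$ and $\gamma\|A\|^2<1-\tau$.

ASSUMPTION 2. Assumption 1 holds, every $U_s$ is $\nu$-strictly pseudocontractive, and every $T_s$ is $\tau$-strictly pseudocontractive.

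Assumption 2 covers the CQ algorithm for consistent problems, where $U_s=P_{C_s}$, $T_s=P_{Q_s}$, $\nu=\tau=-1$ and $\alpha=1$. The initial point $x_0$ is always nonrandom. Each $x_n$ then takes only countably many values, so no measurability hypothesis on the mappings is needed.

Write (1.2) as $x_{n+1}=W_{\xi_n}x_n$, where
$$V_s=I-\gamma A^*(I-T_s)A,\qquad W_s=\big((1-\alpha)I+\alpha U_s\big)V_s,$$
and put
$$r_s(x)=\big(\|(I-T_s)Ax\|^2+\|(I-U_s)V_sx\|^2\big)^{1/2}.$$
The following one-step estimates are essentially those of [15, 17].

**Lemma 4.** *Under Assumption* 1 *there are $\mu,c>0$ such that, for all $s\in E$, $x\in H_1$ and $z\in\mathcal S$,*
$$\|W_sx-z\|^2\le\|x-z\|^2-\mu\,r_s(x)^2,\qquad\|W_sx-x\|\le c\,r_s(x).$$
*If $y_k\rightharpoonup y$ and $r_s(y_k)\to0$, then $y\in\mathrm{Fix}(U_s)$ and $Ay\in\mathrm{Fix}(T_s)$. Under Assumption* 2*, every $W_s$ is nonexpansive.*

*Proof.* Expanding the squares and using (2.1), we obtain
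$$\begin{aligned}\|V_sx-z\|^2&\le\|x-z\|^2-\gamma(1-\tau-\gamma\|A\|^2)\|(I-T_s)Ax\|^2,\\ \|W_sx-z\|^2&\le\|V_sx-z\|^2-\alpha(1-\nu-\alpha)\|(I-U_s)V_sx\|^2 .\end{aligned}$$
Let $\mu$ be the smaller of the two coefficients and let $c=\gamma\|A\|+\alpha$. This gives both estimates. If $y_k\rightharpoonup y$ and $r_s(y_k)\to0$, then $Ay_k\rightharpoonup Ay$ and $V_sy_k\rightharpoonup y$, so demiclosedness applies. Under Assumption 2, the same expansions for two arbitrary points give $\|W_sx-W_sy\|\le\|V_sx-V_sy\|\le\|x-y\|$. □

The set $\mathcal S$ is closed and convex, as are fixed point sets of demicontractive mappings. By Lemma 4, on every sample path and for every $z\in\mathcal S$, the sequence $\{\|x_n-z\|\}$ is nonincreasing and
$$\sum_nr_{\xi_n}(x_n)^2\le\frac{\|x_0-z\|^2}{\mu},\qquad\sum_n\|x_{n+1}-x_n\|^2\le\frac{c^2\|x_0-z\|^2}{\mu}. \tag{3.1}$$

**Lemma 5.** *Let Assumption* 1 *hold. Let $B\subseteq E$, and suppose that the inequality in* (D) *holds for some $L$, some $\delta>0$ and all $s\in B$. Then, almost surely, every weak limit of a subsequence $\{x_{n_k}\}$ with $\xi_{n_k}\in B$ belongs to $\mathcal S$.*

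*Proof.* Fix $j\in E$. By irreducibility there are $L'$ and $\delta'>0$ such that, from any state of $B$, the chain reaches $j$ within $L'$ steps with probability at least $\delta'$. Put
$$h_n=\mathbb E\Big[\sum_{i=n}^{n+L'}r_{\xi_i}(x_i)^2\ \Big|\ \xi_0,\dots,\xi_n\Big].$$
By (3.1), $\sum_n\mathbb Eh_n<\infty$. Hence $h_n\to0$ almost surely.

Suppose that $\xi_n\in B$. The continuations of length $L'$ that meet $j$ have total conditional probability at least $\delta'$. Along at least one of them, the sum inside $h_n$ is therefore at most $h_n/\delta'$. This need not be the continuation that the chain actually takes. Running the algorithm from $x_n$ along it until it meets $j$, we obtain a point $x_n'$ with
$$r_j(x_n')^2\le h_n/\delta',\qquad\|x_n'-x_n\|^2\le c^2L'h_n/\delta' .$$
By Lemma 4, almost surely every weak limit of the stated kind satisfies the two constraints with index $j$. Since $E$ is countable, the lemma follows. □

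**Theorem 1.** *Let Assumption* 1 *hold, and let $\{x_n\}$ be generated by* (1.2) *with an irreducible Markov control on a countable set. In each of the following cases there is an $\mathcal S$-valued random vector $x^*$ with the stated property.*

(i) *If* (D) *holds, then $x_n\rightharpoonup x^*$ almost surely.*

(ii) *If* (C) *and Assumption* 2 *hold, then $x_n\rightharpoonup x^*$ almost surely.*

(iii) *If the chain is positive recurrent, then $x_n$ converges to $x^*$ weakly in probability: $\langle x_n-x^*,v\rangle\to0$ in probability for every $v\in H_1$.*

*Proof.* Part (i) follows from Lemma 1 and Lemma 5 with $B=E$.

For any recurrent chain, the same lemmas with $B=\{o\}$ show that
$$y_k:=x_{R_k}\rightharpoonup x^*\in\mathcal S\quad\text{almost surely}. \tag{3.2}$$

For (ii), put $\Delta_k=\max\{\|x_n-y_k\|:R_k\le n\le R_{k+1}\}$. By the strong Markov property, Lemma 3 applies conditionally to each excursion. Together with (3.1), it gives
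$$\sum_k\mathbb E\Delta_k^2\le8K^3\,\mathbb E\sum_n\|x_{n+1}-x_n\|^2<\infty. \tag{3.3}$$
Thus $\Delta_k\to0$ almost surely, and (ii) follows from (3.2).

For (iii), define $k(n)$ by $R_{k(n)}\le n<R_{k(n)+1}$. Decomposing according to the last visit to $o$, we get
$$\mathbb P(n-R_{k(n)}\ge L)\le\sum_{i\ge L}\mathbb P(R>i).$$
The right side is independent of $n$, and it tends to zero as $L\to\infty$ because $\mathbb ER<\infty$. Outside this event,
$$\|x_n-y_{k(n)}\|\le\sum_{n-L\le i<n}\|x_{i+1}-x_i\|\qquad(n\ge L),$$
and for fixed $L$ this tends to zero by (3.1). Hence $\|x_n-y_{k(n)}\|\to0$ in probability. Now (iii) follows from (3.2). □

**Remark 1.** Condition (D) holds for independent sampling with full support and for every irreducible chain on a finite set, including a deterministic cycle. The proof of (i) also works for nonrandom parameters $\alpha_n\in[\epsilon,1-\nu-\epsilon]$, so it contains the theorem of [17].

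For symmetric constraints and for linear equations, (3.3) yields convergence in norm.

**Corollary 1.** *Assume* (C) *and Assumption* 2*. If all $U_s,T_s$ are odd, or all are affine, then $\|x_n-x^*\|\to0$ almost surely.*

*Proof.* In the affine case, translate a solution to the origin. In both cases $0\in\mathcal S$ and every $W_s$ is odd. Let $\overline Wx$ be the expectation of $x_R$ when $x_0=x$. Then $\overline W$ is odd and nonexpansive. Lemmas 3 and 4 and Jensen's inequality give
$$\|\overline Wx-x\|^2\le8K^3c^2\mu^{-1}\big(\|x\|^2-\|\overline Wx\|^2\big).$$
Hence $\overline W^{j+1}x-\overline W^jx\to0$ for every $x$. By a theorem of Baillon, Bruck and Reich [1], the iterates of an odd nonexpansive mapping of a Hilbert space with this property converge in norm.

Given the chain up to time $R_i$, the vector $y_{i+1}$ has mean $\overline Wy_i$. Its conditional variance is at most the conditional expectation of $\Delta_i^2$. Therefore, for $i\ge k$,
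$$\mathbb E\|y_{i+1}-\overline W^{\,i+1-k}y_k\|^2\le\mathbb E\|y_i-\overline W^{\,i-k}y_k\|^2+\mathbb E\Delta_i^2 .$$
By (3.3), $\sup_j\mathbb E\|y_{k+j}-\overline W^jy_k\|^2\to0$ as $k\to\infty$. For fixed $k$, the sequence $\{\overline W^jy_k\}_j$ converges in mean square by bounded convergence. Hence $\{y_k\}$ is Cauchy in mean square, and a subsequence converges in norm almost surely. Its limit is $x^*$ by (3.2). Since $\|x_n-x^*\|$ is nonincreasing, the result follows. □

## 4 Necessity of the Conditions

We first show that a chain violating (C) or (D) makes long, predictable series of visits to certain remote sets. Part (i) is proved by comparing measure with capacity, in the spirit of Maz'ya [13].

**Lemma 6.** *Let the chain be recurrent, let $F\ni o$ be finite, and let $L\ge1$ and $0<\eta<1$. In each of the following cases there is a nonempty finite set $G\subseteq E\setminus F$ such that, with probability at least $1-\eta$, the chain visits $G$ at least $L$ times between time $\sigma$ (inclusive) and its next visit to $F$.*

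(i) *Condition* (C) *fails, and $\sigma$ is the time of the first visit to $G$.*

(ii) *Condition* (D) *fails, and $\sigma$ is the time of the first visit to a suitable state $s\in G$.*

*Proof.* (i) Put $\beta=\eta/4$ and $\operatorname{cap}(G)=\mathbb P(N_G\ge1)$. By recurrence there is a finite set $F'\supseteq F$ such that, from every state of $F\setminus\{o\}$, the chain leaves $F'$ before reaching $o$ with probability at most $2\beta$. We claim that some finite set $G\subseteq E\setminus F'$ satisfies
$$\mathbb P(N_G\ge L)>(1-2\beta)\operatorname{cap}(G). \tag{4.1}$$

Suppose not. For finite $G\subseteq E\setminus F'$, let
$$G'=\{s\in G:\mathbb P_s(N_G\ge L)\ge1-\beta\}.$$
The strong Markov property at the first visit to $G'$ gives
$$(1-\beta)\operatorname{cap}(G')\le\mathbb P(N_G\ge L)\le(1-2\beta)\operatorname{cap}(G).$$
Thus $\operatorname{cap}(G')\le q\operatorname{cap}(G)$, where $q=(1-2\beta)/(1-\beta)<1$. Moreover,
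$$\beta\,\pi(G\setminus G')\le\sum_{s\in G}\pi(s)\mathbb P_s(N_G<L)=\mathbb E\min\{N_G,L-1\}\le L\operatorname{cap}(G).$$
The equality holds because both sides give the expected number of times $n<R$ such that $\xi_n\in G$ and fewer than $L$ visits to $G$ occur in $[n,R)$.

Iterate the operation $G\mapsto G'$. The capacities tend to zero, and every state has positive capacity, so these subsets of the finite set $G$ are eventually empty. Summing the last inequality over the iterations yields
$$\pi(G)\le\frac{L}{\beta(1-q)}\operatorname{cap}(G).$$
Since $F'$ is finite and capacity is monotone, there is a constant $K'$ such that $\pi(G)\le K'\operatorname{cap}(G)$ for all finite $G\not\ni o$. By exhaustion, this holds for all $G\not\ni o$. In particular $\pi(E)<\infty$. An excursion that enters $G\not\ni o$ must also leave it, so $\operatorname{cap}(G)\le\Phi(G)$. We have obtained (2.2), contrary to the failure of (C). The claim follows.

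Take $G$ as in (4.1). The first excursion that meets $G$ has the law of an excursion conditioned on $N_G\ge1$. It therefore contains at least $L$ visits to $G$, except with probability at most $2\beta$. Let $\zeta$ be the first time after $\sigma$ at which the chain is in $F$. If one of the visits to $G$ in that excursion comes after $\zeta$, then $\xi_\zeta\ne o$, and after time $\zeta$ the chain leaves $F'$ before reaching $o$. This also has probability at most $2\beta$, and (i) follows.

(ii) There is a state $s$ with $\mathbb P_s(\xi_0,\dots,\xi_{L-1}\notin F)>1-\eta$. Otherwise the finite set $F$ would be reached from every state within $L$ steps with probability at least $\eta$, and irreducibility would give (D). By countable additivity, some finite $G\subseteq E\setminus F$ satisfies
$$\mathbb P_s(\xi_0,\dots,\xi_{L-1}\in G)>1-\eta.$$
Then $s\in G$, and we apply the strong Markov property at the first visit to $s$. □

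From now on, $H\cong\ell^2$ has an orthonormal basis $\{e_j\}_{j\ge0}\cup\{f_k\}_{k\ge1}$. For $k\ge1$, let $\Pi_k$ be the orthogonal projection onto $Y_k=\operatorname{span}\{e_0,e_k,e_{k+1}\}$.

We use the familiar fact that many small projections can turn a vector with little loss of length (cf. [9, 10]). Put
$$g(t)=\begin{cases}\cos t\;e_k+\sin t\;e_0,&0\le t\le\pi/2,\\ \sin t\;e_0-\cos t\;e_{k+1},&\pi/2\le t\le\pi.\end{cases}$$
For an integer $M\ge2$ and $\theta=\pi/(2M)$, define the polygon
$$z_j=(\cos\theta)^jg(j\theta),\qquad0\le j\le2M, \tag{4.2}$$
and put $d_j=z_{j-1}-z_j$. Then $z_0=e_k$, while $z_M\to e_0$ and $z_{2M}\to e_{k+1}$ as $M\to\infty$.

The vector $d_i$ is a negative multiple of the left derivative $g'_-(i\theta)$. For $0<t\le u\le\pi$, the product $\langle g'_-(t),g(u)\rangle$ equals $\cos t\sin u$ if $t\le\pi/2\le u$, and $\sin(u-t)$ otherwise. Hence
$$\langle d_j,z_j\rangle=0,\qquad\langle d_i,z_j\rangle\le0\quad(1\le i\le j\le2M). \tag{4.3}$$

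For $v_1,\dots,v_N\in Y_k$, consider the proximal mapping
$$Jx=\operatorname*{argmin}_{y\in H}\Big\{\|y-x\|^2+\sum_{i=1}^N\langle v_i,y\rangle_+^2\Big\}. \tag{4.4}$$
It is firmly nonexpansive, and it is characterized by
$$x=Jx+\sum_i\langle v_i,Jx\rangle_+v_i. \tag{4.5}$$
In particular, $J0=0$, $Jx=J\Pi_kx+(I-\Pi_k)x$, and $\|Jx-x\|\le\|\Pi_kx\|\sum_i\|v_i\|^2$.

The mapping $J$ is one step of a CQ algorithm. To see this, take $H_1=H$, $H_2=H\oplus\ell^2$ and
$$Ax=(x,0),\quad\gamma=1,\quad C=H,\quad Q=\{(y,t):t_i\ge\langle v_i,y\rangle,\ 1\le i\le N\}. \tag{4.6}$$
The CQ step sends $x$ to the first component of $P_Q(x,0)$. Minimizing first over $t$ shows that this component is $Jx$. Note that $A$ does not depend on the $v_i$.

**Lemma 7.** *Let $k\ge1$ and $0<\eta<1$. There are a mapping $J$ of the form* (4.4) *and integers $1\le m\le L$ such that*
$$\|Jx-x\|\le\eta\|\Pi_kx\|\quad(x\in H),\qquad Je_j=e_j\quad(j>k),$$
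$$\|J^me_k-e_0\|\le\eta,\qquad\|J^Le_k-e_{k+1}\|\le\eta.$$

*Proof.* Choose $M$ with $1-(\cos\theta)^{2M}<\eta/2$. We take $N=2M$ and $v_i=t_id_i$, where $t_i>0$ and $\|v_i\|^2\le\eta/N$. This ensures the first assertion. By (4.3), $\langle v_i,e_j\rangle\le0$ for $j>k$, which gives the second.

Let $J_{(j)}$ be defined by (4.4) using only $v_1,\dots,v_j$, with $J_{(0)}=I$. We choose $t_j$ and integers $0=n_0<n_1<\cdots$ inductively so that
$$\|J_{(j)}^{\,n_i}z_0-z_i\|<\eta/2\qquad(0\le i\le j). \tag{4.7}$$
This is trivial for $j=0$. Suppose that it holds for $j-1$. By (4.5),
$$J_{(j)}x=J_{(j-1)}\big(x-\langle v_j,J_{(j)}x\rangle_+v_j\big),$$
so $\|J_{(j)}x-J_{(j-1)}x\|\le\|v_j\|^2\|x\|$. For small $t_j$, the inequalities (4.7) with $i<j$ therefore remain valid for $J_{(j)}$. Fix such a $t_j$.

By (4.3), the functionals $\langle v_i,\cdot\rangle$ with $i<j$ are nonpositive on the segment $[z_j,z_{j-1}]$. Hence (4.5) gives
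$$J_{(j)}(z_j+ud_j)=z_j+\frac{u}{1+\|v_j\|^2}\,d_j\qquad(0\le u\le1).$$
Thus $J_{(j)}^nz_{j-1}\to z_j$. By nonexpansiveness,
$$\limsup_n\|J_{(j)}^nz_0-z_j\|\le\|J_{(j)}^{\,n_{j-1}}z_0-z_{j-1}\|<\eta/2,$$
so we can choose $n_j$. Finally, take $J=J_{(2M)}$, $m=n_M$ and $L=n_{2M}$. □

**Theorem 2.** *Let the control be an irreducible Markov chain on a countable set, and let $0<\epsilon<1$. In each of the following cases there is a problem with $H_1=H$, satisfying Assumption* 1 *with $\nu=\tau=-1$ and $\alpha=\gamma=1$, and an initial point with the stated properties.*

(i) *If* (D) *fails, then $A=I$, $T_s=I$, every $U_s$ is directed and $(1+\epsilon)$-Lipschitz, and with probability at least $1-\epsilon$ the sequence* (1.2) *does not converge weakly to a solution.*

(ii) *If* (C) *fails, then $U_s=I$, every $T_s$ is the projection onto a closed convex cone, and with probability at least $1-\epsilon$ the sequence* (1.2) *does not converge weakly to a solution.*

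(iii) *If the chain is not positive recurrent, then $\mathcal S=\{0\}$, but* (1.2) *does not converge to $0$ weakly in probability.*

*Proof.* We treat (i) and (ii) together.

*Transient chains.* At the state $o$, let the step of the algorithm be (4.4) with the single vector $v_1=e_0$. At all other states, let it be the identity. This step can be realized either as $U_o$ or through (4.6). Start at $x_0=e_0$. Each visit to $o$ halves the iterate, and almost surely there are only finitely many visits. The limit is a positive multiple of $e_0$, which is not a solution.

*Recurrent chains: choice of the sets.* Put $\eta_k=\epsilon\,2^{-k-3}$, so that $\sum_{k\ge1}\eta_k=\epsilon/8$. Let $J_k,m_k,L_k$ be given by Lemma 7 for $k$ and $\eta_k$.

Start with $F_1=\{o\}$. Given the finite set $F_k$, apply Lemma 6 to $F_k,L_k,\eta_k$. We use Lemma 6(ii) when proving (i), and Lemma 6(i) when proving (ii). This yields a set $G_k$, a time $\sigma_k$ and, in case (i), a state $s_k\in G_k$. Let $\sigma_k'$ be the time of the $L_k$-th visit to $G_k$, counted from $\sigma_k$ inclusive. Both times are finite almost surely. We can therefore choose a finite set $F_{k+1}\supseteq F_k\cup G_k$ and a number $\omega_k\in(0,1)$ so that each of the following events has probability at least $1-\eta_k$:

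- (a) $\xi_n\notin F_k$ for $\sigma_k\le n\le\sigma_k'$;
- (b) $\xi_n\in F_{k+1}$ for $n\le\sigma_k'$;
- (c) $\omega_k\sigma_k\le\eta_k$.

The sets $G_k$ are pairwise disjoint. The event $\Omega$ on which (a)–(c) hold for all $k$ has probability at least $1-\epsilon$.

*The mappings in case* (ii). For $s\in G_k$, let $Q_s$ be the cone (4.6) that realizes $J_k$. For all other $s$, let $Q_s=H_2$. Put $T_s=P_{Q_s}$ and $x_0=e_1$. Then $0\in\mathcal S$.

*The mappings in case* (i). Here the coordinate along $f_k$ slows down $J_k$ until $s_k$ has been visited. Define
$$\varphi_k(x)=\max\Big\{\omega_k,\ \min\big\{1-2^k|\langle x,f_k\rangle|,\ 2-\|\Pi_kx\|\big\}\Big\}\in[\omega_k,1]$$
and
$$U_sx=\begin{cases}J_k\big(x-\langle x,f_k\rangle f_k\big),&s=s_k,\\ x+\varphi_k(x)(J_kx-x),&s\in G_k\setminus\{s_k\},\\ x,&s\notin\bigcup_kG_k.\end{cases}$$
Take $x_0=e_1+\sum_k2^{-k}f_k$.

Every $U_s$ fixes $0$. It is demiclosed, because $(I-U_s)x$ is a continuous function of finitely many coordinates of $x$. The mapping $U_{s_k}$ is firmly nonexpansive, being an orthogonal direct sum of firmly nonexpansive mappings.

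Let $s\in G_k\setminus\{s_k\}$. Then $\mathrm{Fix}(U_s)=\mathrm{Fix}(J_k)$, and for $z$ in this set,
$$\langle x-z,x-U_sx\rangle\ge\varphi_k(x)\|x-J_kx\|^2\ge\|x-U_sx\|^2 .$$
So $U_s$ is directed. Furthermore, $\varphi_k$ is $2^k$-Lipschitz and
$$\|U_sx-U_sy\|\le\|x-y\|+|\varphi_k(x)-\varphi_k(y)|\,\|J_ky-y\|.$$
The last term vanishes if $\|\Pi_kx\|$ and $\|\Pi_ky\|$ are both at least $2$. Otherwise we may assume by symmetry that $\|\Pi_ky\|\le2$, and the term is at most $2^{k+1}\eta_k\|x-y\|$. Hence $U_s$ is $(1+\epsilon)$-Lipschitz.

*The orbit in both cases.* Let $\hat x_n$ be the projection of $x_n$ onto the closed span of $\{e_j\}_{j\ge0}$. Then $\hat x_0=e_1$ and $\|\hat x_n\|\le1$. In case (i), $\langle x_n,f_k\rangle$ equals $2^{-k}$ for $n\le\sigma_k$ and equals $0$ afterwards. Thus, in both cases,
$$\hat x_{n+1}=\begin{cases}\hat x_n,&\xi_n\notin\bigcup_kG_k,\\ \hat x_n+\omega_k(J_k\hat x_n-\hat x_n),&\xi_n\in G_k,\ n<\sigma_k,\\ J_k\hat x_n,&\xi_n\in G_k,\ n\ge\sigma_k.\end{cases} \tag{4.8}$$
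The middle line never occurs in case (ii). All three mappings in (4.8) are nonexpansive.

Work on $\Omega$ and put $\sigma_0'=-1$. By (b), no set $G_j$ with $j>k$ is visited up to time $\sigma_k'$. In particular, $\sigma_k'<\sigma_{k+1}$.

For $\sigma_{k-1}'<n<\sigma_k$, the mapping applied in (4.8) is the identity, some $J_j$ with $j<k$, or $I+\omega_k(J_k-I)$. The first two fix $e_k$, and the third moves it by at most $\omega_k$. By (c),
$$\|\hat x_{\sigma_k}-e_k\|\le\|\hat x_{\sigma_{k-1}'+1}-e_k\|+\eta_k .$$
For $\sigma_k\le n\le\sigma_k'$, (a) and (b) show that only the identity and $J_k$ are applied, the latter exactly $L_k$ times. Lemma 7 and induction on $k$ give
$$\|\hat x_{\sigma_k'+1}-e_{k+1}\|\le2\sum_{j\le k}\eta_j\le\frac14 .$$
In the same way, $\|\hat x_n-e_0\|\le1/4$ just after the $m_k$-th of these applications of $J_k$.

Hence $\langle x_n,e_0\rangle\le1/4$ infinitely often, and $\langle x_n,e_0\rangle\ge3/4$ infinitely often. So $\{x_n\}$ has no weak limit on $\Omega$. This proves (i) and (ii).

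*Proof of* (iii). For a chain that is not positive recurrent, $\mathbb P(\xi_n=s)\to0$ for each $s$. Let $F_1\subseteq F_2\subseteq\cdots$ now be finite sets with union $E$. Choose integers $M_k\ge2$ such that
$$\prod_k\Big(\cos\frac{\pi}{2M_k}\Big)^{2M_k}\ge\frac12 .$$
Then choose successive disjoint intervals $I_k=\{n_k,\dots,n_k+2M_k-1\}$ so late that
$$\mathbb P(\xi_n\in F_k\text{ for some }n\in I_k)\le2^{-k-1}.$$

Define a nonrandom sequence $\{w_n\}$ as follows. Put $w_0=e_1$. For $n\notin\bigcup_kI_k$, put $w_{n+1}=(1-2^{-n-2})w_n$. For $0\le j\le2M_k$, put $w_{n_k+j}=\|w_{n_k}\|z_j$, where $z_j$ is the polygon (4.2) for $k$ and $M_k$. This is consistent because $w_{n_k}$ is a positive multiple of $e_k$. The norms $\|w_n\|$ decrease strictly and are at least $1/4$. By (4.3), $\langle w_n-w_{n+1},w_{n+1}\rangle\ge0$.

Take $A=I$ and $T_s=I$. Put $U_sw_n=w_{n+1}$ unless $n\in I_k$ and $s\in F_k$ for some $k$. In all remaining cases put $U_sx=0$. Then $\mathrm{Fix}(U_s)=\{0\}$ and $U_s$ is directed.

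To check demiclosedness, let $y_i\rightharpoonup y$ and $y_i-U_sy_i\to0$. If $U_sy_i=0$ infinitely often, then $y=0$. Otherwise $y_i=w_{l_i}$ for large $i$, and $l_i\to\infty$. Since $s\in F_k$ for large $k$, the indices $l_i$ eventually lie outside $\bigcup_kI_k$. Thus $y_i$ is a bounded multiple of $e_{k_i}$ with $k_i\to\infty$, and again $y=0$.

Start at $x_0=w_0$. With probability at least $1/2$, we have $x_n=w_n$ for all $n$. On this event $\langle x_{n_k+M_k},e_0\rangle\ge1/4$ for every $k$, which proves (iii). □

Combining Theorems 1 and 2 gives the characterization announced in the introduction.

**Theorem 3.** *Let the control be an irreducible Markov chain on a countable set, and let $\epsilon>0$. Below, "all problems" ranges over all real Hilbert spaces, mappings, parameters and initial points satisfying the indicated assumption.*

(i) *Algorithm* (1.2) *almost surely converges weakly to a solution for all problems satisfying Assumption* 1 *if and only if* (D) *holds. The same equivalence holds if only directed, $(1+\epsilon)$-Lipschitz mappings are allowed.*

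(ii) *It almost surely converges weakly to a solution for all problems satisfying Assumption* 2 *if and only if* (C) *holds. The same equivalence holds if only metric projections and $\alpha=1$ are allowed.*

(iii) *It converges weakly in probability to a random solution for all problems satisfying Assumption* 1 *if and only if the chain is positive recurrent.*

**Example 1.** The three conditions already differ for nearest-neighbour walks on $E=\{0,1,2,\dots\}$ with $o=0$. No such walk satisfies (D), since it needs at least $s$ steps to reach $0$ from $s$.

Suppose that the walk moves from $s$ to $s+1$ with probability $1/3$, and to $\max\{s-1,0\}$ with probability $2/3$. Then $\pi(s)=2^{-s}$. For nonempty $G\not\ni0$ and $s=\min G$, we have $\Phi(G)\ge\frac23\,2^{-s}\ge\frac13\pi(G)$, so (C) holds. With this control the CQ algorithm solves every consistent problem, while (1.2) can diverge for demiclosed directed mappings with Lipschitz constant $1+\epsilon$.

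If instead the walk has invariant measure $\pi(s)=(s+1)^{-2}$, then $G=\{s,s+1,\dots\}$ satisfies $\Phi(G)\le\pi(s)=o(\pi(G))$ as $s\to\infty$. So (C) fails. The CQ algorithm still converges weakly in probability on every consistent problem, but on some of them it has no weak limit with probability close to one.

**Remark 2.** These distinctions require infinite dimension. If $\dim H_1<\infty$ and Assumption 1 holds, then (3.2) and the monotonicity of $\|x_n-x^*\|$ give almost sure convergence for every recurrent chain. Also, Theorem 1 allows the same mappings to be attached to many states, so it covers finite families driven by a hidden chain. We do not claim that its conditions are necessary when only finitely many distinct mappings are allowed.
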